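# On the smoothed complexity of coalition-resilient equilibria: Which coalitions, and how many random bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the payoffs at random leaves Nash equilibrium hard to compute, yet it can make the more demanding strong Nash equilibrium (SNE) easy. We determine which coalitions are responsible for this reversal. Fix the number of agents and a family of coalitions that may deviate, including all single agents, and let $m$ be the largest number of actions of an agent.

If every two agents share a coalition, a polynomial-time algorithm finds an exact equilibrium or reports that none exists. It is correct with high probability whenever the payoffs are independent and each has $(1+\delta)\log_2 m$ bits of min-entropy, for a fixed $\delta>0$. For every other family that has a coalition of two or more agents, deciding existence is NP-hard under randomized reductions, even after adding any efficiently samplable mean-zero noise bounded by a small absolute constant.

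For SNE with three or more agents the number of bits is sharp: uniform noise with $(1-\delta)\log_2 m$ bits per payoff leaves the problem NP-hard. With two agents, one bit per payoff already gives expected time $m^{O(\log m)}$. For noise of magnitude $1/m$, this is optimal under the randomized exponential time hypothesis.

## 1 Introduction

A basic question about a solution concept is whether its computational hardness depends on finely tuned payoffs. For Nash equilibrium (NE) it does not. Finding an NE of a bimatrix game is PPAD-complete [Chen et al., 2009], and it remains PPAD-hard under independent noise of constant magnitude [Boodaghians et al., 2020].

Strong Nash equilibrium [Aumann, 1959] asks for resilience to deviations by every coalition. Deciding whether one exists is NP-complete with two agents [Conitzer and Sandholm, 2008; Gatti et al., 2013b] and $\exists\mathbb R$-complete with any larger fixed number of agents [Berthelsen and Hansen, 2020]. In generic games, however, SNEs are pure [Dubey, 1986]. Gatti, Rocco and Sandholm [2013a], whose paper is our starting point, use a collinearity property of mixed SNEs to give a smoothed polynomial algorithm for two agents. They state an extension to more agents through a hyperplane property that they do not prove and that we do not use. Braggion et al. [2020] show that coalitions of size two already force generic purity.

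These results leave two questions open. First, between NE and SNE lie all the concepts in which only some coalitions can form. Examples are coalitions of bounded size [Andelman et al., 2009], prescribed teams in the spirit of Feldman and Tennenholtz [2010], and the grand coalition alone, which gives Pareto-efficient NE. Which of them does noise make easy? Purity cannot be the criterion, since Pareto-efficient NEs can remain mixed after perturbation. Second, arguments about events of probability zero need infinitely many random bits. How many are really required?

Our main contributions, all for a fixed number $n$ of agents, are as follows.

- **Which coalitions.** If every two agents share a permitted coalition, the perturbed problem can be solved in polynomial time with high probability, given $(1+\delta)\log_2 m$ random bits per payoff (Theorem 5.2). Every other family except that of NE is NP-hard under all efficiently samplable mean-zero noise bounded by a small constant (Theorem 4.4).
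- **How many bits.** With $n\ge3$, SNE stays NP-hard under uniform noise with $(1-\delta)\log_2 m$ bits per payoff. So does every tractable family that has a coalition of size between $2$ and $n-1$ (Theorem 4.5). With two agents, one bit gives quasi-polynomial expected time, and there is a matching conditional lower bound (Theorems 5.3 and 4.6).
- **Certified answers.** If the grand coalition is permitted, as for SNE and Pareto-efficient NE, there is an algorithm that is correct on every game. It takes expected polynomial time once each payoff has $c_n\log_2 m$ random bits, for a constant $c_n$ (Theorem 5.2).

The table shows the results for noise that is uniform on $K$ equally spaced values and has small constant magnitude. Hardness is under randomized reductions, and "polynomial" means with high probability.

| Permitted coalitions of size at least 2 | $2\le K\le m^{1-\delta}$ | $K\ge m^{1+\delta}$ |
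|---|---|---|
| None [Boodaghians et al., 2020] | PPAD-hard | PPAD-hard |
| Some, but two agents share none | NP-hard | NP-hard |
| Every pair shares one, and one has size below $n$ (e.g., SNE with $n\ge3$) | NP-hard | polynomial |
| Grand coalition only, $n=2$ (SNE) | $m^{O(1+\log m/\log K)}$ | polynomial |
| Grand coalition only, $n\ge3$ | open | polynomial |

## 2 Preliminaries

A game has agents $N=\{1,\dots,n\}$, action sets $A_i$ and payoff arrays $U_i$, which we extend multilinearly. The number $n\ge2$ is fixed, and $m=\max_i|A_i|\ge2$. We write $x_i$ for a mixed strategy and $S_i$ for its support.

A coalition $C$ *blocks* a profile $x$ if there are mixed strategies $y_C=(y_i)_{i\in C}$ with $U_i(y_C,x_{-C})>U_i(x)$ for all $i\in C$. Members randomize independently, and some may keep their strategies. A *family* $\mathcal C$ is a set of nonempty coalitions that includes all singletons. A *$\mathcal C$-equilibrium* is a profile that no member of $\mathcal C$ blocks. We call $\mathcal C$

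- *trivial* if it contains only singletons,
- *covering* if every two agents lie in a common member of $\mathcal C$,
- *partial* otherwise.

The task is to output a $\mathcal C$-equilibrium, or "none" if there is none. We work in the Turing model. Payoffs are rationals of at most $L$ bits, and output probabilities may be algebraic numbers.

A random game is *$K$-diffuse*, for $K\ge2$, if its payoffs are independent and each takes any given value with probability at most $1/K$. *Grid noise* $\mathcal G(K,\sigma)$ is uniform on $K$ equally spaced points of $[-\sigma,\sigma]$, endpoints included. Adding it independently to all payoffs of any game gives a $K$-diffuse game, whatever $\sigma>0$ is.

Let $\mathcal D$ be a noise distribution, possibly depending on $m$, that can be sampled in time polynomial in $m$. We say that $\mathcal C$ is *NP-hard under $\mathcal D$* if a randomized polynomial-time reduction maps instances of an NP-complete problem to games with payoffs in $[-3,3]$ so that the following holds with probability $1-o(1)$. After independent $\mathcal D$-noise is added to every payoff, the game has a $\mathcal C$-equilibrium exactly when the instance is positive. In that case, unless NP = RP, no polynomial-time algorithm is correct with probability $2/3$ on the perturbation of every game.

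We use three published results.

**Fact A** [Basu et al., 1996]. Consider a Boolean formula of size $s\ge2$ whose atoms are sign conditions on polynomials of bounded degree in $p$ real variables, with $L$-bit coefficients. One can decide satisfiability, and compute an algebraic solution, in time $s^{O(p)}\mathrm{poly}(L)$.

**Fact B** [Boodaghians et al., 2020, Lemma 3]. Let $W$ have at most $M$ rows and columns, with independent mean-zero entries in $[-w,w]$. With probability $1-O(1/M)$, all $x,y$ with $\|x\|_1,\|y\|_1\le1$ satisfy
$$|x^TWy|\le O\big(w\sqrt{\log M}\big)\,(\|x\|_2+\|y\|_2).$$

**Fact C** [Montgomery-Smith, 1990]. For $\tau>0$ let $\beta_\tau(z)=\min\{\|z'\|_1+\tau\|z''\|_2: z=z'+z''\}$. There is an absolute constant $c_0\ge1$ such that, for a uniformly random sign vector $\xi$,
$$\Pr\big[\langle\xi,z\rangle\ge\beta_\tau(z)/c_0\big]\ge e^{-c_0\tau^2}/c_0 .$$

We also need the support reduction behind SNE verification [Hansen et al., 2008; Gatti et al., 2013b].

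**Lemma 2.1.** *In any profile, the strategies of any chosen agents can be replaced by strategies with at most $n+1$ actions each, without changing anyone's payoff.*

*Proof.* The payoff vector is a convex combination of the points $U(a,x_{-i})\in\mathbb R^n$, $a\in A_i$. Apply Carathéodory's theorem to one agent at a time. $\square$

## 3 Characterization of mixed-strategy equilibria

Mixed equilibria of a covering family can survive perturbation. Give agents 1 and 2 the actions $\pm1$, with expected values $u$ and $v$, and give agent 3 a single action. Let
$$U_1=v+uv/8,\qquad U_2=u-uv/8,\qquad U_3=-u-v .$$
The incentives are those of matching pennies, so every nearby game has a unique NE, and it is mixed. A change of $(u,v)$ of sup-norm $\rho$ lowers one of $v,\ u,\ -u-v$ by at least $\rho/2$, and moves $uv/8$ by at most $\rho/4$. Hence the grand coalition blocks nothing, in this game or in any sufficiently close one.

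We therefore prove that supports are small. The first step is a constraint that a coalition of any size places on each pair of its members.

**Lemma 3.1.** *Suppose that $C$ does not block $x$, and let $i,j\in C$ be distinct. There is a nonzero $\lambda\in\mathbb R^C$ such that the matrix*
$$\Big(\sum_{k\in C}\lambda_kU_k(a,b,x_{-ij})\Big)_{a\in S_i,\ b\in S_j}$$
*has rank at most $3n+1$.*

*Proof.* Let $H_i$ be the space of vectors $h\in\mathbb R^{S_i}$ that have coordinate sum zero and satisfy $U_k(h,x_{-i})=0$ for all $k\in C$. Define $H_j$ likewise. Each has codimension at most $n+1$. For $h\in H_i$ and $g\in H_j$ put $B_k(h,g)=U_k(h,g,x_{-ij})$. For small $\varepsilon$, the vectors $x_i+\varepsilon h$ and $x_j+\varepsilon g$ are strategies, and playing them changes the payoff of each $k\in C$ by exactly $\varepsilon^2B_k(h,g)$.

Define $T(h):\mathbb R^C\to H_j^*$ by $T(h)\lambda=\sum_k\lambda_kB_k(h,\cdot)$. If some $T(h)$ were injective, we could find $g$ with $B_k(h,g)=1$ for all $k\in C$, and $C$ would block $x$. So every $T(h)$ has a nonzero kernel.

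We finish with a standard argument on locally linearly dependent operators (see Brešar and Šemrl [1999]). Choose $h_0$ so that $T(h_0)$ has the largest possible rank $r\le n-1$, and choose $\lambda\ne0$ in its kernel. Let $T(h_0)\mu_1,\dots,T(h_0)\mu_r$ be a basis of its image. Suppose that $T(h)\lambda$ lies outside this image for some $h$. Then, for small $\varepsilon\neq0$, the map $T(h_0+\varepsilon h)$ sends $\mu_1,\dots,\mu_r,\lambda/\varepsilon$ to independent vectors. This contradicts the choice of $r$.

Thus $\sum_k\lambda_kB_k$ has rank at most $n-1$ on $H_i\times H_j$. Passing to $\mathbb R^{S_i}\times\mathbb R^{S_j}$ adds at most $2(n+1)$ to the rank. $\square$

The weights $\lambda$ and the strategies $x_{-ij}$ depend on the noise and range over a continuum. The next lemma handles this, even for noise with two values.

**Lemma 3.2.** *Let $f_1,\dots,f_q$ be independent random polynomials of degree at most $d\ge1$ in $p\le q$ variables. Let $\Omega\subseteq\mathbb C^p$ be open, and suppose that $\Pr[f_j(z)=0]\le1/K$ for every $j$ and every $z\in\Omega$. Then the $f_j$ have a common zero in $\Omega$ with probability at most $(dq)^pK^{p-q}$.*

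*Proof.* Let $V$ be an irreducible variety of degree $D$ and dimension $e\le q$. We show by induction on $q$ that the probability of a common zero in $V\cap\Omega$ is at most
$$Dd^e\binom qeK^{e-q}.$$
The lemma is the case $V=\mathbb C^p$. The bound is trivial if $e=q$ or $V\cap\Omega=\emptyset$.

Otherwise, evaluation at one point of $V\cap\Omega$ shows that $f_1$ vanishes on all of $V$ with probability at most $1/K$. By induction, this case contributes at most $Dd^e\binom{q-1}{e}K^{e-q}$.

In the remaining case, $V\cap\{f_1=0\}$ is empty or has components of dimension $e-1$ and total degree at most $Dd$, by Bézout's inequality. Conditioning on $f_1$ and applying induction to each component gives a contribution of at most $Dd^e\binom{q-1}{e-1}K^{e-q}$. The two contributions add up to the claimed bound. $\square$

**Definition 3.3.** For an integer $t$, define two properties of a game.

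- $F_t$: there are agents $i\ne j$, sets $T_i\subseteq A_i$ and $T_j\subseteq A_j$ of size $t$, strategies $x_{-ij}$ with supports of size at most $t$, and a nonzero $\lambda\in\mathbb R^n$, such that $\sum_k\lambda_kU_k(\cdot,\cdot,x_{-ij})$ has rank at most $3n+1$ on $T_i\times T_j$.
- $E_t$: some agent has $t^2$ actions that give her the same payoff against some strategies of the others with supports of size at most $t$.

**Lemma 3.4.** *There is $c=c(n)$ such that, in a $K$-diffuse game and for $t\ge16n$,*
$$\Pr[F_t]\le(m^cK^{-t/2})^t,\qquad \Pr[E_t]\le(m/K)^{t^2}(m^cK^n)^t .$$
*If $K\ge m^{1+\delta}$ with $0<\delta\le1$, both are at most $K^{-\delta t^2/4}$ for all $t\ge t_0(n,\delta)$.*

*Proof.* For $F_t$ we may assume $t\le m$. There are at most $n^2m^{nt}$ ways to choose $i,j,T_i,T_j$ and, for every other agent $l$, a set of $\min(t,|A_l|)$ actions containing her support. Fix one choice. The rank condition says that there are matrices $Y,Y'$, of sizes $t\times(3n+1)$ and $(3n+1)\times t$, with
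$$\sum_k\lambda_kU_k(a,b,x_{-ij})=(YY')_{ab}\qquad(a\in T_i,\ b\in T_j).$$
These are $t^2$ equations of degree at most $n$ in at most $8nt\le t^2/2$ unknowns. They involve disjoint sets of payoffs, so they are independent.

Let $\Omega$ be the set where $\lambda$ and all the vectors $x_l$ are nonzero. At a point of $\Omega$, each equation gives some payoff a nonzero coefficient, so it holds with probability at most $1/K$. By Lemma 3.2, a solution exists with probability at most $(nm^2)^{8nt}K^{-t^2/2}$. A union bound gives the first inequality.

For $E_t$ we may assume $t^2\le m$. There are at most $nm^{t^2+nt}$ choices of the agent and the action sets. Each gives $t^2$ independent equations $U_i(a,x_{-i})=v$ in at most $nt$ unknowns. By Lemma 3.2, they have a solution with all $x_l\neq0$ with probability at most $(nm)^{nt}K^{nt-t^2}$.

The last claim follows from $m\le K$ and $m/K\le K^{-\delta/2}$. $\square$

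**Theorem 3.5.** *Let $\mathcal C$ be covering, and let the game be $K$-diffuse with $K\ge m^{1+\delta}$ and $0<\delta\le1$. For $t\ge t_0(n,\delta)$, the probability that some $\mathcal C$-equilibrium has a support of size at least $t^2$ is at most $3K^{-\delta t^2/4}$.*

*Proof.* In such an equilibrium, let $i$ and $j$ have the largest and second largest supports, and put $s=|S_j|$. If $s<t$, agent $i$'s indifference over $S_i$ gives $E_t$. If $s\ge t$, apply Lemma 3.1 to a member of $\mathcal C$ containing $i$ and $j$. Keeping $s$ rows of the matrix gives $F_s$. Now sum the bounds of Lemma 3.4 for $E_t$ and for all $F_s$ with $s\ge t$, enlarging $t_0$ if necessary. $\square$

The two bounds in Lemma 3.4 have different strengths. Two supports of size $s$ require about $s^2$ coincidences. One support of size $s$ requires only $s$ ties among $m$ actions. Such ties are common when $K$ is much smaller than $m$, and Theorem 4.5 will exploit them.

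## 4 Instances that stay hard after perturbation

We reduce from the following NP-complete problem. A graph has $\nu$ vertices and at least one edge, and its vertex set $V$ is partitioned into $k\ge4$ nonempty independent *classes* $V_1,\dots,V_k$. Is there a clique of size $k$? All asymptotics in this section are for $\nu\to\infty$.

Two vertices *conflict* if they are distinct and not adjacent. Put $\mu=1/(3k\nu)$ and $\gamma=\mu^2/2$. We use the following observation.

$(*)$ *Suppose that there is no $k$-clique, and that distributions $x,y$ on $V$ give every class mass at least $1/(3k)$. Then some conflicting $u,v$ have $x(u)\ge\mu$ and $y(v)\ge\mu$.*

Indeed, let $u_j$ and $v_j$ be heaviest vertices of $V_j$ under $x$ and $y$. If no $u_i$ conflicted with any $v_j$, then $u_j=v_j$ for all $j$, and these vertices would form a clique.

### 4.1 A bimatrix game with a payoff gap

We define a game $(P,Q)$ in the style of Gilboa and Zemel [1989] and Conitzer and Sandholm [2008]. Each agent plays a vertex or one of the *exits* $e_1,\dots,e_k$. Let $\chi(u,v)$ be the indicator of a conflict, and let $\theta(u,v)=\mathbf 1[u,v\text{ are in the same class}]-1/k$.

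- On two vertices, $P=1-\chi+\theta$ and $Q=1-\chi-\theta$.
- Exit $e_j$ earns $1+3\gamma-4k\gamma\,\mathbf 1[v\in V_j]$ against a vertex $v$, and $0$ against an exit.
- A vertex earns $-1$ against an exit.

All payoffs lie in $[-1,2]$, exits earn at least $0$, and $P+Q\le2$. An *$\eta$-NE* is a profile in which the two agents' gains from best responding sum to at most $\eta$.

**Lemma 4.1.** *Let $\eta\le\gamma/64$.*

*(a) If there is no $k$-clique, both agents earn less than $1/2$ in every $\eta$-NE.*

*(b) Let $R$ be a $k$-clique. Against the uniform strategy on $R$, actions in $R$ earn $1$ and all other actions earn at most $1-\gamma$. In every $\eta$-NE of the game restricted to $R\times R$, both strategies are within $\ell_1$-distance $2k\eta$ of uniform.*

*Proof.* (a) Let $p$ and $q$ be the probabilities with which agents 1 and 2 play vertices, and let $x'$ and $y'$ be their strategies conditioned on doing so. If $p,q<1/4$ we are done. Suppose that $q\ge1/4$; the other case is symmetric.

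Then $y'$ is within $4\eta$ of a best response. If $p<1/4$, it earns at most $2p-(1-p)<-1/4$, whereas an exit earns at least $0$. Hence $p\ge1/4$, and $x'$ is also within $4\eta$ of a best response.

Against a distribution $z$ on $V$, the best exit earns
$$\psi(z)=1+3\gamma-4k\gamma\min_jz(V_j)\ \ge\ 1-\gamma .$$
Exits also do better than vertices against exits. Therefore $x'^TPy'\ge\psi(y')-16\eta$ and $x'^TQy'\ge\psi(x')-16\eta$. Adding these,
$$2-2\chi(x',y')\ge\psi(x')+\psi(y')-\gamma/2 .$$
It follows that $\psi(x'),\psi(y')\le1+3\gamma/2$, so both strategies give every class mass at least $3/(8k)$. It also follows that $\chi(x',y')\le5\gamma/4<\mu^2$. This contradicts $(*)$.

(b) Against the uniform strategy, $\theta$ averages to zero. A vertex outside $R$ conflicts with the member of $R$ in its class, so it earns at most $1-1/k$. Exits earn $1-\gamma$. On $R\times R$, the two gains from best responding sum to $(\max_vy(v)-1/k)+(1/k-\min_ux(u))$, which gives the last claim. $\square$

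### 4.2 Protecting the gap from noise

Following Boodaghians et al. [2020], we replicate every action and add a random zero-sum game. We give a proof of the properties we need, because we also have to control subgames and payoffs.

Let $\ell$ be a large perfect square, and write $\beta=\beta_\tau$ with $\tau^2=\ln\ell/(20c_0)$. Then $\|z\|_2\le\beta(z)\le\tau\|z\|_2$. For a probability vector $y$, let $[y]$ be obtained by rounding each coordinate down to a multiple of $\ell^{-1/2}$. Then $\|y-[y]\|_2\le\ell^{-1/4}$. In dimension at most $\ell^2$, there are at most $(\ell^2+1)^{\sqrt\ell}$ rounded vectors.

**Lemma 4.2.** *Let $W$ have at most $\ell^2$ rows and columns, with independent mean-zero entries in $[-w,w]$, where $w\le2$. There is an absolute constant $c_1$ such that, with probability $1-o(1)$, all probability vectors $x,y$ satisfy:*

*(a) $|x^TWy|\le c_1w\,(\beta(x)+\beta(y))$;*

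*(b) fewer than $\sqrt\ell$ rows $a$ have $(Wy)_a<(W[y])_a-\ell^{-1/5}$.*

*Proof.* Assume the event of Fact B.

(a) Take optimal decompositions $x=x'+x''$ and $y=y'+y''$. Clipping coordinates lets us assume that all four parts are nonnegative. Then $|x^TWy|\le w\|x'\|_1+w\|y'\|_1+|x''^TWy''|$, and Fact B bounds the last term.

(b) Otherwise, let $u$ be uniform on $\sqrt\ell$ such rows. Then $\ell^{-1/5}<|u^TW(y-[y])|=O(\ell^{-1/4}\sqrt{\log\ell})$, which is false for large $\ell$. $\square$

Set $\ell=\nu^{60}$ and $\eta=\ell^{-1/6}$, so that $k\eta=o(\gamma)$. Obtain $(\bar P,\bar Q)$ from $(P,Q)$ by replacing each action with a *block* of $\ell$ copies. For a strategy $x$ of the large game, let $\hat x$ be its distribution over blocks. Let $Z$ be a uniformly random sign matrix, and consider the game
$$G=(\bar P+Z+\Xi_1,\ \ \bar Q-Z+\Xi_2).$$
The noise matrices $\Xi_1,\Xi_2$ have independent mean-zero entries bounded by
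$$\sigma_0=\min\{1/100,\ 1/(4c_0),\ 1/(8c_0c_1)\}.$$

**Lemma 4.3.** *With probability $1-o(1)$, the following holds. If there is no $k$-clique, agent 1 earns at most $0.6$ in every NE of $G$. If there is one, $G$ has an NE in which both agents earn at least $0.9$.*

*Proof.* Put $W_1=Z+\Xi_1$ and $W_2=(-Z+\Xi_2)^T$. Assume that the conclusions of Lemma 4.2 hold for $W_1$, $W_2$ and $\Xi_1+\Xi_2$.

*Every block can exploit a concentrated strategy.* Fix a rounded vector $z$ and a row $a$. By Fact C, $(Zz)_a\ge\beta(z)/c_0$ with probability at least $\ell^{-1/20}/c_0$. Independently, Chebyshev's inequality gives $(\Xi_1z)_a\ge-2\sigma_0\|z\|_2$ with probability at least $3/4$. So $(W_1z)_a\ge\beta(z)/(2c_0)$ with probability at least $\ell^{-1/10}$.

Rows are independent, so a given block has fewer than $\sqrt\ell$ such rows with probability at most $\exp(-\ell^{9/10}/8)$. Take a union bound over blocks and rounded vectors, and apply Lemma 4.2(b). With probability $1-o(1)$, for every strategy $y$, every block contains a row $a$ with
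$$(W_1y)_a\ge\frac{\beta(y)}{2c_0}-2\ell^{-1/5}.\tag{1}$$
The same holds for $W_2$.

*Equilibria project to approximate equilibria.* Let $R$ be any nonempty set of blocks, and let $(x,y)$ be an NE of $G$ with both agents restricted to $R$. Let $\rho\ge0$ be the sum of the two best-response gains at $(\hat x,\hat y)$ in $(P,Q)$ restricted to $R\times R$. Each agent could move to the action supplied by (1) in her best block. Adding the two equilibrium inequalities cancels $Z$ and gives
$$\rho+\frac{\beta(x)+\beta(y)}{2c_0}-4\ell^{-1/5}\ \le\ x^T(\Xi_1+\Xi_2)y\ \le\ \frac{\beta(x)+\beta(y)}{4c_0}.$$
Hence $\rho$, $\beta(x)$ and $\beta(y)$ are all $O(\ell^{-1/5})$. So $(\hat x,\hat y)$ is an $\eta$-NE of the restricted game. By Lemma 4.2(a), its payoffs are within $\eta$ of those of $(x,y)$.

*No clique.* Let $R$ consist of all blocks and apply Lemma 4.1(a).

*A clique.* Let $R$ be a $k$-clique. Select an NE $(x,y)$ of the restriction of $G$ to $R$, as a function of the entries of that restriction only. By Lemma 4.1(b), both agents earn $1-O(k\eta)$.

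A row $a$ of $W_1$ outside $R$ is independent of $y$, and $\|y\|_2=O(\ell^{-1/5})$ on the events above. By Hoeffding's inequality, the probability that this norm bound holds and $(W_1y)_a>\eta$ is $\exp(-\Omega(\ell^{1/15}))$. So, with probability $1-o(1)$, every outside row earns at most $1-\gamma+O(k\eta)$. The same is true of outside columns. Thus $(x,y)$ is an NE of $G$. $\square$

### 4.3 Partial families

**Theorem 4.4.** *Every partial family is NP-hard under every polynomial-time samplable mean-zero noise distribution on $[-\sigma_0,\sigma_0]$.*

*Proof.* Join two agents if they share a member of $\mathcal C$. This graph is neither empty nor complete, so some agent has both a neighbor and a non-neighbor. After renaming, agents 1 and 2 share no coalition, and agent 1 lies in some $C\in\mathcal C$ with $|C|\ge2$. Call agents $3,\dots,n$ *helpers*. Then $C$ consists of agent 1 and at least one helper.

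Agents 1 and 2 have the actions of $G$, and agent 1 has one more action, $\mathsf{gift}$. Each helper can stay or leave. Before noise, the payoffs are as follows.

- If all helpers stay and $a_1\ne\mathsf{gift}$, agents 1 and 2 are paid according to $(\bar P+Z,\bar Q-Z)$.
- If all helpers stay and $a_1=\mathsf{gift}$, they receive $(-3,0)$.
- If some helper leaves, they receive $(3/4,0)$.
- Helper $i$ receives $3\cdot\mathbf 1[a_1=\mathsf{gift}]-\mathbf 1[i\text{ leaves}]-\mathbf 1[\text{some helper leaves}]$.

After noise, staying is still strictly dominant, and $\mathsf{gift}$ is never a best response when all helpers stay. So the NEs are exactly the NEs of $G$, with all helpers staying. Assume the conclusion of Lemma 4.3.

Suppose that there is no $k$-clique. In any NE, agent 1 earns at most $0.6$ and each helper at most $\sigma_0$. Let agent 1 play $\mathsf{gift}$ and let the helpers in $C$ leave. Agent 1 then earns at least $3/4-\sigma_0$, and each of those helpers earns at least $1-\sigma_0$. So $C$ blocks every NE.

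Suppose that there is a $k$-clique, and take an NE in which agents 1 and 2 earn at least $0.9$. A member of $\mathcal C$ that contains agent 1 leaves agent 2's strategy fixed. Each of its pure deviations gives agent 1 at most her equilibrium payoff: by the NE condition if all helpers stay, and because $3/4+\sigma_0<0.9$ otherwise. Hence no mixed deviation benefits her. The same argument applies to coalitions containing agent 2. In a coalition of helpers only, every pure deviation in which someone leaves hurts all members. So this NE is a $\mathcal C$-equilibrium. $\square$

### 4.4 Covering families with too few random bits

**Theorem 4.5.** *Let $\mathcal C$ be a covering family that contains a coalition $C$ with $2\le|C|\le n-1$, and fix $0<\delta<1$. Then $\mathcal C$ is NP-hard under $\mathcal G(K,\sigma)$ whenever $2\le K\le m^{1-\delta}$ and $0<\sigma\le1/100$, with $K$ and $\sigma$ computable in time polynomial in $m$. In particular, this holds for SNE with $n\ge3$.*

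*Proof.* Rename the agents so that $1\notin C$ and $2,3\in C$. Agent 1 will encode a clique by randomizing over tied actions, and agents 2 and 3 will test it.

*Constraints.* A constraint is a pair of functions $(\varphi_2,\varphi_3)$ on $V$, extended linearly to distributions. We use two kinds.

- For each class $V_j$, both functions equal $1/(2k)-\mathbf 1[u\in V_j]$.
- For each conflicting pair $\{v,w\}$, they are $\mathbf 1[u=v]-\gamma$ and $\mathbf 1[u=w]-\gamma$.

At the uniform distribution on a $k$-clique, every constraint has $\min(\varphi_2,\varphi_3)\le-\gamma$. If there is no $k$-clique, then at every distribution some constraint has $\min(\varphi_2,\varphi_3)\ge\gamma$. Indeed, either some class has mass below $1/(3k)$, or $(*)$ applies with $x=y$.

*The game.* Let $\ell=\nu^D$ for an even integer $D\ge40/\delta$. Agent 1 has $\ell$ copies of each vertex and the action $\mathsf{gift}$. Agents 2 and 3 each have an action $0$ and $\ell$ copies of each constraint, called *tests*. Agent 2 also has an action $\mathsf{accept}$. All other agents have one action. Thus $m\le2\nu^2\ell$.

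When agent 1 plays a copy of $u$, the payoffs before noise are as follows.

| Actions of agents 2 and 3 | $U_1$ | $U_2$ | $U_3$ | $U_i$, $i\ge4$ |
|---|---|---|---|---|
| $(0,0)$ | $1$ | $0$ | $0$ | $0$ |
| the same test (same copy) | $0$ | $\sigma+\varphi_2(u)$ | $\sigma+\varphi_3(u)$ | $1$ |
| $a_2=\mathsf{accept}$ | $0$ | $-3$ | $-2$ | $1$ |
| anything else | $0$ | $-2$ | $-2$ | $1$ |

When agent 1 plays $\mathsf{gift}$, the pair $(U_1,U_2)$ is $(0.9,2)$ if $a_2=\mathsf{accept}$ and $(-1,3)$ otherwise. Every other agent then receives $2$.

*No clique.* For $i=2,3$, let $W_i$ have a row for each test and a column for each vertex copy. Its entry is the noise in agent $i$'s payoff when agent 1 plays that copy and agents 2 and 3 both play that test.

Fix a rounded vector $z$. Since the noise is symmetric, each test $a$ independently satisfies $(W_2z)_a\ge0$ and $(W_3z)_a\ge0$ with probability at least $1/4$. Chernoff's bound and a union bound show that, with probability $1-o(1)$, every constraint has at least $\ell/8$ such copies for every rounded $z$. By Lemma 4.2(b) we may therefore assume that, for every distribution $x_1$ on vertex copies, every constraint has a copy $a$ with
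$$(W_2x_1)_a,\ (W_3x_1)_a\ \ge\ -\ell^{-1/5}\ >\ -\gamma.\tag{2}$$

Let $x$ be a $\mathcal C$-equilibrium. The action $\mathsf{accept}$ is strictly dominated by $0$, so it is not played. Consequently $\mathsf{gift}$ is not played either. Some member of $\mathcal C$ contains agents 1 and 2, and its deviation to $(\mathsf{gift},\mathsf{accept})$ strictly benefits every agent other than 1. Hence $U_1(x)\ge0.9-\sigma$, which forces $x_2(0)x_3(0)\ge0.8$.

For each of agents 2 and 3, action $0$ now earns at least $-0.4-\sigma$, while any test earns less than $-1$. So both play $0$, and every agent other than 1 earns at most $\sigma$.

Choose a constraint with $\min(\varphi_2,\varphi_3)\ge\gamma$ at $\hat x_1$, and a copy satisfying (2). If agents 2 and 3 switch to it, every agent other than 1 earns more than $\sigma$. Thus $C$ blocks $x$, a contradiction.

*A clique.* Call a vertex copy *lucky* if, against $(0,0)$, the noise of agent 1 equals $\sigma$ and the noises of agents 2 and 3 are at least $\sigma-\gamma/2$. At least $\gamma K$ grid points lie within $\gamma/2$ of $\sigma$. So copies are lucky independently, each with probability at least $\gamma^2/K$. Our choice of $\ell$ gives $\ell\gamma^2/K\ge2\ell^{\delta/2}$. With probability $1-o(1)$, each vertex therefore has at least $\ell^{\delta/2}$ lucky copies.

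Let $x_1$ choose a uniform vertex of the clique and then a uniform lucky copy of it. Let agents 2 and 3 play $0$, so that each earns at least $\sigma-\gamma/2$. The strategy $x_1$ is independent of $W_2$ and $W_3$, and $\|x_1\|_2^2\le\ell^{-\delta/2}$. By Hoeffding's inequality, with probability $1-o(1)$ all coordinates of $W_2x_1$ and $W_3x_1$ are at most $\gamma/2$.

Let $D_i$ be the set of tests at which agent $i$ strictly gains when agents 2 and 3 both switch to that test. Every constraint has $\min(\varphi_2,\varphi_3)\le-\gamma$ at $\hat x_1$, so $D_2\cap D_3=\emptyset$.

Agent 1 earns $1+\sigma$, her largest possible payoff, so no coalition containing her blocks. Consider a coalition without her. If it contains neither 2 nor 3, it cannot move. If it contains exactly one of them, that agent only loses by moving.

Suppose that it contains both, and that they deviate to $(y_2,y_3)$. Put $\alpha_i=\sum_{a\in D_i}y_2(a)y_3(a)$, and let $\omega$ be the probability that their actions differ. Then
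$$\omega\ \ge\ y_2(D_2)y_3(D_3)+y_2(D_3)y_3(D_2)\ \ge\ 2\sqrt{\alpha_2\alpha_3}\ \ge\ \min(\alpha_2,\alpha_3).$$
A common test gains an agent at most $3/2$, and differing actions cost each of them at least $3/2$. So agent $i$ gains at most $\frac32(\alpha_i-\omega)$, which is nonpositive for $i=2$ or for $i=3$. The profile is a $\mathcal C$-equilibrium. $\square$

With two agents we obtain a quasi-polynomial lower bound. The randomized exponential time hypothesis says that 3-SAT on $r$ variables has no bounded-error algorithm running in time $2^{o(r)}$. One may assume $O(r)$ clauses [Impagliazzo et al., 2001].

**Theorem 4.6.** *Fix $K\ge2$. Under the randomized exponential time hypothesis, no algorithm running in time $m^{o(\log m)}$ decides SNE existence with probability $2/3$ on the $\mathcal G(K,1/m)$-perturbation of every bimatrix game with $O(\log m)$-bit payoffs in $[-3,3]$.*

*Proof.* We use the familiar splitting of a formula into $k=\lceil\sqrt r\rceil$ groups of $O(k)$ clauses (compare Braverman et al. [2015]). Let $V_j$ consist of the satisfying assignments to the variables of group $j$, and join consistent assignments from different groups. If a class is empty or there is no edge, the formula is unsatisfiable. Otherwise we have a clique instance with $\nu=2^{O(k)}$.

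Perturb $(\bar P,\bar Q)$, built with $\ell=\nu^{10}K^{2k}$ copies, and write $\sigma=1/m$. Since $m=2^{O(\sqrt r)}$, it suffices to show that, with probability $1-o(1)$, an SNE exists exactly when a $k$-clique does.

Every NE projects to a $4\sigma$-NE of $(P,Q)$. If there is no clique, both agents earn less than $1/2+\sigma$ by Lemma 4.1(a). The two ends of any edge give both at least $3/4-\sigma$, so there is no SNE.

If there is a clique, fix one row for each of its vertices. With probability $1-o(1)$, the block of each clique vertex has a column in which all $2k$ noise values in those rows equal $\sigma$. Uniform play on these rows and columns gives both agents $1+\sigma$. It is an NE by Lemma 4.1(b), and the grand coalition does not block it because $P+Q\le2$. $\square$

## 5 Smoothed complexity of equilibrium finding

We first search over small supports, building on the verification methods of Gatti et al. [2013b] and Berthelsen and Hansen [2020].

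**Lemma 5.1.** *In time $m^{O(s)}\mathrm{poly}(L)$, one can find a $\mathcal C$-equilibrium whose supports all have size at most $s$, or determine that there is none.*

*Proof.* By Lemma 2.1, a coalition $C$ that blocks $x$ can do so using a list of $n+1$ actions per member, with repetitions allowed. There are $m^{O(1)}$ choices of lists. For each choice, consider the array of gains $U_i(a_C,x_{-C})-U_i(x)$, where $i\in C$ and $a_C$ ranges over the lists. This array has constant size.

The statement that some product distribution makes all expected gains positive is a fixed first-order condition on the array. By the Tarski–Seidenberg theorem, it is equivalent to a fixed quantifier-free formula. Substituting the gains, we express that $x$ is a $\mathcal C$-equilibrium by a quantifier-free formula of size $m^{O(1)}$ and bounded degree. Enumerate the $m^{O(s)}$ support profiles, and apply Fact A in at most $ns$ variables. $\square$

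To certify a negative answer we must also exclude large supports. The following algorithm does so when $N\in\mathcal C$. It uses the constant $t_0\ge16n$ from Section 3.

**Algorithm 1.** For $t=t_0,\ t_0+1,\dots$:

1. Search for a $\mathcal C$-equilibrium with supports of size at most $t^2$. If there is one, return it.
2. If $t^2\ge m$, or if neither $E_t$ nor $F_t$ holds, return "none".

**Theorem 5.2.** *Fix $n$, a covering family $\mathcal C$, and constants $0<\delta\le1$ and $d>0$.*

*(a) A deterministic polynomial-time algorithm is correct with probability at least $1-K^{-d}$ on every $K$-diffuse game with $K\ge m^{1+\delta}$. Its only possible error is a false "none".*

*(b) If $N\in\mathcal C$, Algorithm 1 is correct on every game. On $K$-diffuse games it runs in polynomial time with probability at least $1-K^{-d}$ if $K\ge m^{1+\delta}$. It runs in expected polynomial time if $K\ge m^{c_n}$, where $c_n$ depends only on $n$.*

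*Proof.* (a) Choose a constant $t\ge t_0$ with $3K^{-\delta t^2/4}\le K^{-d}$ for all $K\geq 2$. Apply Lemma 5.1 with $s=t^2$, and use Theorem 3.5.

(b) *Correctness.* Suppose that Step 1 fails in round $t$ although a $\mathcal C$-equilibrium $x$ exists. Then some support of $x$ has size greater than $t^2$, so $t^2<m$. If all other supports have size less than $t$, then $E_t$ holds.

Otherwise two agents $i,j$ have supports of size at least $t$. By Lemma 2.1, we can shrink all other supports to size at most $n+1\le t$ while keeping the payoff vector. The new profile need not be an NE. However, whether the grand coalition blocks a profile depends only on its payoff vector, so $N$ does not block the new profile. Lemma 3.1 requires nothing more, and it yields $F_t$. In either case Step 2 does not return "none".

*Running time.* Each of $E_t$ and $F_t$ is a disjunction of $m^{O(t^2)}$ systems in $O(t)$ variables, as in the proof of Lemma 3.4. By Fact A and Lemma 5.1, round $t$ takes time $m^{O(t^2)}\mathrm{poly}(L)$.

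The algorithm continues past round $t$ only if $E_t$ or $F_t$ holds, which has probability at most $2K^{-\delta t^2/4}$. This proves the high-probability bound. If $K\ge m^{c_n}\ge m^2$, Lemma 3.4 applies with $\delta=1$. Beyond a constant number of rounds, the expected cost is then at most
$$\mathrm{poly}(L)\sum_{t}m^{O(t^2)}K^{-t^2/4}.$$
The sum is bounded when $c_n$ is large enough. $\square$

With two agents, a single large support can be handled by linear programming, so only $F_t$ matters.

**Theorem 5.3.** *For $n=2$, there is an algorithm for SNE that is correct on every game and takes expected time $m^{O(1+\log m/\log K)}\mathrm{poly}(L)$ on every $K$-diffuse game with $K\ge2$.*

*Proof.* Find the first $t\ge32$ for which $F_t$ fails. This takes time $m^{O(t)}\mathrm{poly}(L)$. By Lemma 3.1, in every SNE some agent has a support of size less than $t$. We describe the search when this is agent 2, and run the symmetric search as well.

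Enumerate the sets $S\subseteq A_2$ of size less than $t$. For each, enumerate the sets $T$ that occur as agent 1's set of best responses to a strategy on $S$. These are determined by the faces of an arrangement of $O(m^2)$ hyperplanes in dimension less than $t$, so they can be listed in time $m^{O(t)}\mathrm{poly}(L)$.

Let $X$ be the polytope of strategies on $T$ against which all actions in $S$ are best responses. Let $Y$ be the polytope of strategies on $S$ against which all actions in $T$ are best responses. Every $(x,y)\in X\times Y$ is an NE. On this set, agent 1's payoff is a linear function of $y$ alone, and agent 2's is a linear function of $x$ alone.

If the set is nonempty, two linear programs therefore give a point that maximizes both payoffs at once. If $X\times Y$ contains an SNE, this point is one. We test it with the formula from Lemma 5.1.

The total time is $m^{O(t)}\mathrm{poly}(L)$. By Lemma 3.4, $\Pr[t>s]\le(m^cK^{-s/2})^s$ for $s\ge32$. Hence the values of $t$ above a sufficiently large multiple of $1+\log m/\log K$ contribute only $\mathrm{poly}(L)$ to the expectation. $\square$

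Theorems 4.4, 4.5 and 5.2 give the classification.

**Corollary 5.4.** *Assume NP $\ne$ RP. Fix $n$, a nontrivial family $\mathcal C$, a rational $0<\sigma\le\sigma_0$ and $0<\delta<1$, and let $K=K(m)\ge2$ be computable in time polynomial in $m$. Call $\mathcal C$ tractable if some polynomial-time algorithm is correct with probability at least $2/3$ on the $\mathcal G(K,\sigma)$-perturbation of every game.*

- *For $K\ge m^{1+\delta}$, the family $\mathcal C$ is tractable if and only if every two agents share a coalition.*
- *For $K\le m^{1-\delta}$, the family $\mathcal C$ is not tractable if it contains a coalition of size between $2$ and $n-1$.*

## 6 Conclusions and future research

For a fixed number of agents and sufficiently fine noise, the smoothed complexity of coalition-resilient equilibrium is decided by which pairs of agents share a coalition. A shared coalition of any size prevents two agents from both randomizing over many actions. A single pair with no common coalition can carry a hard bimatrix game through noise of constant magnitude. For SNE with three or more agents, tractability sets in at $\log_2 m$ random bits per payoff, the point at which large ties among one agent's actions disappear.

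Two questions remain. For covering families without the grand coalition, our algorithm can give a false "none" with small probability, and we do not know whether this can be avoided in smoothed polynomial time. For Pareto-efficient NE with three or more agents, $(1+\delta)\log_2 m$ bits per payoff suffice, but we have no matching lower bound.

## References

- N. Andelman, M. Feldman and Y. Mansour. Strong price of anarchy. *Games and Economic Behavior* 65, 2009.
- R. J. Aumann. Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*, 1959.
- S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM* 43, 1996.
- M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.
- S. Boodaghians, J. Brakensiek, S. B. Hopkins and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020. arXiv:2007.10857.
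- E. Braggion, N. Gatti, R. Lucchetti, T. Sandholm and B. von Stengel. Strong Nash equilibria and mixed strategies. *International Journal of Game Theory* 49, 2020. Earlier version by the first four authors: arXiv:1502.05629.
- M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. *SODA*, 2015.
- M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Transactions of the AMS* 351, 1999.
- X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56, 2009.
- V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63, 2008.
- P. Dubey. Inefficiency of Nash equilibria. *Mathematics of Operations Research* 11, 1986.
- M. Feldman and M. Tennenholtz. Structured coalitions in resource selection games. *ACM Transactions on Intelligent Systems and Technology* 1, 2010.
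- N. Gatti, M. Rocco and T. Sandholm. On the complexity of strong Nash equilibrium: Hard-to-solve instances and smoothed complexity. arXiv:1304.1351, 2013a.
- N. Gatti, M. Rocco and T. Sandholm. On the verification and computation of strong Nash equilibrium. *AAMAS*, 2013b. arXiv:1711.06318.
- I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior* 1, 1989.
- K. A. Hansen, T. D. Hansen, P. B. Miltersen and T. B. Sørensen. Approximability and parameterized complexity of minmax values. *WINE*, 2008.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
- S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.
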